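# Interactive Encoding and Decoding with Fixed Codes: Optimal Decay of the Error Probability over Stationary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng and Yang constructed universal interactive encoding and decoding (IED) schemes from random low-density parity-check (LDPC) matrices with syndrome accumulation. At block length $n$, their word error probability, averaged over the matrices, is at most $2^{-(1-o(1))\sqrt n}$. This paper determines how fast the error probability can vanish when the code is fixed before the source is chosen. The source alphabet is binary, the side information alphabet is finite with at least two letters, and bits in both directions are counted.

It is shown that a deterministic universal scheme with error probability $O(a_n)$ on every stationary, ergodic source exists if and only if $na_n\to\infty$. More finely, consider deterministic schemes that stay within $6\Delta_n$ bits of a given reference code, where $\sqrt n\le\Delta_n=o(n)$ and the reference code spends $O(\Delta_n)$ bits when the source equals the side information. Every such scheme has a stationary, ergodic source on which its error probability is eventually at least $e_n$ if and only if $\sum_n\Delta_ne_n<\infty$.

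The order $1/n$ is attained by syndrome accumulation alone. For large $k$ and $n$ a power of two, almost every sequence of $k$-regular matrices gives a rate within $O(1/k)$ of the empirical conditional entropy of any fixed order, with $\sum_n nP_e$ bounded uniformly over all stationary sources. For certain other reference codes, however, every fixed-matrix scheme with redundancy $o(n)$ has worst-case error probability at least $1/2-o(1)$. Decoding complexity is not restricted.

## Index Terms

Common randomness, derandomization, interactive encoding and decoding, low-density parity-check code, stationary source, syndrome accumulation, universal coding.

## I. Introduction

In interactive encoding and decoding (IED), introduced by Yang and He [2], an encoder observing $x^n$ and a decoder observing $y^n$ exchange bits until the decoder can reproduce $x^n$. Interaction makes universal coding possible. Take any classical prefix code $\mathcal C_n$ that uses $y^n$ at both ends. An IED scheme can nearly match its length on every pair $(x^n,y^n)$, even with a linear encoder [2], [3].

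Meng and Yang [1] brought LDPC codes into this framework by means of syndrome accumulation. When the variable degrees are scaled by $k$, their scheme has asymptotic redundancy $O(\ln^2k/k)$. Its word error probability is at most $2^{-(1-o(1))\sqrt n}$ for every stationary, ergodic source [1, Proposition 2 and Theorem 2].

That probability is an average over random matrices. Thus, for each source, most matrices are good. An implemented code has one matrix for each block length, and a universal code must serve every source with it. Reversing the quantifiers is not automatic. It is impossible for individual sequences, since deterministic equality testing needs $n$ bits [10]. It is routine for memoryless sources, since there are only polynomially many types [6]. Stationary sources lie in between: they can imitate any feature of the code, but they cannot control where a block begins.

This paper determines what remains of the error bound of [1] once the code is fixed. The results are as follows.

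- Suppose deterministic schemes exchange on average $m_n$ bits when the two inputs are the same uniformly random word, and $\limsup m_n/n<1$. If $\sum_n m_ne_n<\infty$, then one stationary, ergodic source has error probability at least $e_n$ for all large $n$ (Theorem 1). In particular, for every choice of its matrices, the universal scheme of [1] has error probability at least $1/(n\log^2n)$ on some such source, for all large powers of two $n$.

- This series condition is sharp. For any reference code and any $\Delta_n\ge\sqrt n$, there are deterministic schemes with redundancy $6\Delta_n$ bits for which $\sum_n\Delta_nP_e$ is bounded over all stationary sources (Theorem 2 and Corollary 1).

- When the benchmark is the empirical conditional entropy of a fixed order, one $k$-regular matrix for each power of two $n$ suffices. For large $k$, the scheme has redundancy $O(1/k)$, uses no dense matrix and at most $k$ feedback bits, and has $\sum_n nP_e$ bounded over all stationary sources (Theorem 3). Letting $k$ and the order grow slowly attains every error decay that a deterministic universal scheme can have (Corollary 2).

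- Some restriction on the benchmark is necessary. There are universal reference codes that no fixed matrix can follow within $o(n)$ bits with uniformly small error (Theorem 4).

Earlier work on universal coding with decoder side information differs from ours in the following respects.

- The incremental schemes of [1]–[4], and Merhav's extension to individual sequences [5], are analyzed over a random ensemble.

- Csiszár [6] obtains fixed universal linear codes for memoryless sources. Elkayam and Feder [7] derandomize universal channel codes for subexponential families of channels. Such arguments preserve the error exponent, and Theorem 1 shows that nothing comparable holds for IED over all stationary, ergodic sources.

- Kieffer [8] proved universal Slepian–Wolf theorems for families of stationary, ergodic sources, and Ziv [9] treated individual sequences under a distortion criterion. These results concern achievable rates. To our knowledge, the optimal decay of the word error probability of fixed codes over this class has not been determined before.

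Several of our tools are borrowed. Theorem 1 uses the rectangle property of protocols [10], and Theorem 2 starts from Newman's sampling argument [11]. The distance estimate for Theorem 3 follows Gallager [12]. Bounding a list through a few suitably independent members is the method of Zyablov and Pinsker [13]; see [14] for list decoding of LDPC codes.

Section II fixes notation, and Section III describes two deterministic schemes. General schemes are analyzed in Section IV and fixed-matrix schemes in Section V. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Notation

Let $\mathcal X=\mathbf{GF}(2)$, let $\mathcal Y\supseteq\{0,1\}$ be finite, and put $\mathcal A=\mathcal X\times\mathcal Y$ and $\alpha=\log|\mathcal A|$. The symbol $\log$ denotes the logarithm to base 2. Entropy is denoted by $\mathrm H$ and the binary entropy function by $\mathrm h$. For a word or process $w$, the *window* of length $n$ at offset $i$ is
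$$w[i,n]=(w_{i+1},\dots,w_{i+n}).$$
A *source* is an $\mathcal A$-valued process $(X,Y)$. Block lengths range over an infinite set $\mathcal N$ of positive integers, and sums over $n$ are taken over $\mathcal N$.

A *deterministic scheme* $\mathcal I_n$ is a finite binary protocol tree. The transcript so far determines who speaks next and whether the protocol has ended. Each bit is a function of that transcript and the speaker's input. The output is a function of the final transcript and $y$.

Let $L_n(x,y)$ be the total number of bits exchanged on $(x,y)\in\mathcal A^n$. The scheme *errs* on $(x,y)$ if its output is not $x$. For a given source, $P_e(\mathcal I_n)$ is the probability that it errs on $(X^n,Y^n)$. A *randomized scheme* is a finitely supported distribution on deterministic schemes.

The *diagonal cost* of $\mathcal I_n$ is
$$m_n=\max\{1,\ \mathbb E L_n(U^n,U^n)\},$$
where $U^n$ is uniform on $\{0,1\}^n$. A family $\{\mathcal I_n\}$ is *universal* if
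$$\limsup_{n\to\infty}\frac1n\,\mathbb E L_n(X^n,Y^n)\le \mathrm H(X|Y)$$
for every stationary, ergodic source, where $\mathrm H(X|Y)$ is the conditional entropy rate. A universal family has $m_n=o(n)$.

A *reference code* $\mathcal C_n$ is a prefix code for $x$ for each value of $y$. Its length is denoted by $\ell_n(x|y)$. If $M$ divides $n$, cut $x$ and $y$ into blocks $\mathbf x_t,\mathbf y_t$ of length $M$. The empirical conditional entropy of order $M$ is
$$\hat{\mathrm H}_M(x|y)=\frac1n\min_Q\sum_{t=1}^{n/M}-\log Q(\mathbf x_t|\mathbf y_t),\tag{2.1}$$
where $Q$ ranges over conditional distributions from $\mathcal Y^M$ to $\mathcal X^M$. For fixed $M$, the method of types [17] gives
$$|\{z:\hat{\mathrm H}_M(z|y)\le\Gamma\}|\le n^{O(1)}2^{n\Gamma}.\tag{2.2}$$

We next recall syndrome accumulation from [1]. Let $n$ be a power of two and $\mathbf H$ an $n\times n$ binary matrix. The partition $\mathcal P_1$ of the row indices has a single cell. The partition $\mathcal P_{m+1}$ is obtained by halving the first largest cell of $\mathcal P_m$. Every cell of $\mathcal P_m$ therefore has between $n/(2m)$ and $2n/m$ rows.

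Adding the rows within each cell gives an $m\times n$ matrix $\mathbf H^{(m)}$. One further bit, the *augmenting syndrome*, determines $\mathbf H^{(m+1)}x$ from $\mathbf H^{(m)}x$. Let $\mathcal H_{n,k}$ be the set of $n\times n$ binary matrices with $k$ ones in every row and column. This is the ensemble of [1] with $L(z)=z^k$.

## III. Two Deterministic IED Schemes

### A. A Scheme Seeded by Its Inputs

The first scheme replaces common randomness with a table lookup. It uses a list of $2^{s_n}$ deterministic schemes and one table for each party. A table assigns an $s_n$-bit index to every possible input of length $n$.

The idea is that different shifts of a sequence consult different table entries. This fails for an input with a short period, so the party with the longer period makes the choice. For a word $u$ of length $n$, let $\mathrm{per}(u)$ be the least $d\in\{1,\dots,n\}$ such that $u_t=u_{t+d}$ for all $t\le n-d$.

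---
**Algorithm 1** Input-seeded scheme

1. The encoder sends $\mathrm{per}(x)$, using $\lceil\log n\rceil$ bits.
2. The decoder sends one bit stating whether $\mathrm{per}(y)>\mathrm{per}(x)$. If so, the decoder is the *leader*. Otherwise the encoder is.
3. The leader sends the entry of its table at its own input.
4. The parties run the scheme that has this index in the list.
---

### B. A Scheme Based on One Sparse Matrix

Fix an integer $k$ and a power of two $M$. Let $n\ge\max\{k,M\}$ be a power of two, and let $\mathbf H\in\mathcal H_{n,k}$. Let $B$ be the power of two with $k/2<B\le k$, and set
$$\gamma=\frac{2048}{k},\qquad R_b=\frac bB,\qquad \Gamma_b=R_b-\gamma-\frac2k\qquad(1\le b\le B).$$
Write $\mathbf H_b$ for $\mathbf H^{(R_bn)}$.

---
**Algorithm 2** Fixed-matrix scheme $\mathcal J_n(k,M)$

1. The encoder sends $x_1$.
2. For $b=1,\dots,B$:
   - The encoder sends the new augmenting syndromes needed for $\mathbf H_bx$. It omits any whose linear form is a combination of those already sent.
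   - The decoder looks for $z$ with $z_1=x_1$, $\mathbf H_bz=\mathbf H_bx$ and $\hat{\mathrm H}_M(z|y)\le\Gamma_b$. If there is one, it sends 1, outputs the lexicographically first, and the scheme ends. Otherwise it sends 0.
3. The encoder sends coordinates of $x$ that complete the transmitted linear forms to a basis. The decoder solves for $x$.
---

The omissions and the completing coordinates depend only on $\mathbf H$. The encoder thus performs $O(kn)$ binary additions and sends at most $n$ bits.

The scheme stops no later than the first $b$ with $\Gamma_b\ge\hat{\mathrm H}_M(x|y)$. If there is no such $b$, then $\hat{\mathrm H}_M(x|y)>1-\gamma-2/k$. Since $1/B<2/k$ and at most $k$ bits are fed back, every matrix and every pair satisfy
$$L_n(x,y)\le n\left(\hat{\mathrm H}_M(x|y)+\frac{2052}{k}\right)+k+1.\tag{3.1}$$

## IV. Error Probability of Deterministic IED: General Case

### A. Lower Bound

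The following theorem, proved in Appendix A, places no restriction on linearity, rounds or computation.

**Theorem 1.** *Let $\{\mathcal I_n\}$ be deterministic schemes with diagonal costs $m_n$.*

*(a) Suppose that $\limsup m_n/n<1$. Let $0<\eta<1$, and let $e_n\ge0$ satisfy $\sum_nm_ne_n<\infty$. Then there is a stationary, ergodic source such that*
$$P_e(\mathcal I_n)\ge e_n\quad\text{for all sufficiently large }n\in\mathcal N.$$
*Moreover, each of $X$ and $Y$ is a sequence of independent fair bits, and $\Pr\{X_1\ne Y_1\}\le\eta$.*

*(b) For each $n$ with $m_n+1\le n/2$, some stationary, ergodic source has $P_e(\mathcal I_n)\ge1/(128m_n)$.*

**Remark 1.** Take the scheme of [1, Algorithm 1] with a universal reference code, a fixed degree distribution and a fixed parameter $\epsilon<1/2$. Freeze its matrices in any way. The rate bounds of [1, Theorem 1] hold for every choice of matrices and give $\limsup m_n/n\le\mathrm h(\epsilon)<1$. Since the block lengths are powers of two, Theorem 1 applies with $e_n=1/(n\log^2n)$. This does not contradict [1], because the source depends on the frozen matrices.

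**Remark 2.** It is essential that feedback be counted, as it is in [1]. Otherwise the decoder could send $y$, and the encoder could use $\mathcal C_n$ without error.

### B. Matching Upper Bound

The next lemma limits the total harm that a stationary source can do at all block lengths together. It and Theorem 2 are proved in Appendix B.

**Lemma 1.** *Let $\Psi_N:\mathcal A^N\to[0,\infty]$, $N=2,4,8,\dots$, be independent random functions. Suppose that $\mathbb E\,2^{\Psi_N(w)}\le2^c$ for all $N$ and $w$. Then there is a random variable $\Theta$ with $\mathbb E\Theta\le\alpha+c$ such that, simultaneously for all stationary sources,*
$$\sum_N\frac1N\,\mathbb E_{X,Y}\Psi_N(X^N,Y^N)\le\Theta.$$

**Theorem 2.** *Let $\lambda_n\ge0$, and let $\mathcal R_n$ be a randomized scheme whose error probability is at most $n^{-3}2^{-\lambda_n}$ on every pair. The lists and tables of Algorithm 1 can be chosen so that every listed scheme lies in the support of $\mathcal R_n$, Steps 1–3 use at most $\lambda_n+5\log n+\log\alpha+5$ bits, and the resulting schemes $\mathcal I_n$ satisfy*
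$$\sum_n\lambda_nP_e(\mathcal I_n)\le8(\alpha+10)\tag{4.1}$$
*for every stationary source.*

Now fix reference codes $\mathcal C_n$ and integers $\Delta_n\ge\sqrt n$. Call a deterministic family *admissible* if
$$L_n(x,y)\le\ell_n(x|y)+6\Delta_n$$
for all large $n$ and all pairs.

**Corollary 1.** *(a) Some admissible family satisfies $\sum_n\Delta_nP_e(\mathcal I_n)\le8(\alpha+10)$ for every stationary source.*

*(b) Suppose also that $\Delta_n=o(n)$ and $\mathbb E\ell_n(U^n|U^n)=O(\Delta_n)$. For $e_n\ge0$, the following are equivalent:*

- *for every admissible family, some stationary, ergodic source has $P_e(\mathcal I_n)\ge e_n$ for all large $n$;*
- *$\sum_n\Delta_ne_n<\infty$.*

*Proof:* We use a form of the random binning scheme of [2]. A flag bit turns $\mathcal C_n$ into a prefix code of length $\ell'=1+\min\{\ell_n,n\}$. In each round the encoder sends $\Delta_n$ new, uniformly random parity checks of $x$, and the decoder replies with one bit. It stops in round $b$ if some consistent $z$ has $\ell'(z|y)\le(b-2)\Delta_n$, and it outputs such a $z$.

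There are at most $\ell'(x|y)/\Delta_n+3$ rounds. Hence at most $\ell_n(x|y)+4\Delta_n+5$ bits are exchanged, whatever the checks are. By Kraft's inequality, each round errs with probability at most $2^{-2\Delta_n}$. For large $n$, Theorem 2 therefore applies with $\lambda_n=\Delta_n$. For the remaining $n$, send $x$ uncompressed. This proves (a).

Under the assumptions of (b), an admissible family has $m_n=O(\Delta_n)=o(n)$. If the series converges, apply Theorem 1. If it diverges, the family in (a) admits no such source. ∎

Any reference code can be made to satisfy the condition on $\ell_n(U^n|U^n)$ by adding a flag for $x=y$. Under the assumptions of (b), part (a) and Theorem 1(b) also show that the minimax error probability at length $n$ is $\Theta(1/\Delta_n)$. At $\Delta_n=\lceil\sqrt n\rceil$, removing common randomness thus changes the error from $2^{-\Omega(\sqrt n)}$ to $\Theta(n^{-1/2})$.

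## V. Error Probability of Deterministic IED: Fixed-Matrix Case

Algorithm 1 needs exponentially large tables. We now show that, with empirical entropy as the benchmark, a sparse matrix is enough.

A linear encoder has a particular weakness: one kernel vector might cause errors at many offsets of the same sequence. We therefore bound both the number of vectors that cause errors and the number of offsets at which each does so.

### A. Probability and Counting Bounds

Put
$$\epsilon_b=\frac{R_b}{32\log(2/R_b)}.$$
For a cell $c$ of $\mathcal P_{R_bn}$ and a set $S$ of columns, let $N_c(S)$ be the number of ones of $\mathbf H$ in the rows of $c$ and the columns of $S$. Call $\mathbf H$ *good* if the following hold for every $b$.

- **G1.** Every $v\in\ker\mathbf H_b$ other than $0^n$ and $1^n$ has weight strictly between $\epsilon_bn$ and $(1-\epsilon_b)n$.
- **G2.** Every $S$ with $|S|\ge\lfloor\epsilon_bn\rfloor$ satisfies $\sum_c\log(1+e^{-N_c(S)})\le\gamma n$.

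Call a tuple $(v_1,\dots,v_J)$ of vectors in $\mathcal X^n$ *$b$-spread* if each $v_j$ is at Hamming distance more than $\epsilon_bn/2$ from every vector obtained by applying a Boolean function coordinatewise to $v_1,\dots,v_{j-1}$. For $j=1$, these vectors are $0^n$ and $1^n$.

The following lemma is proved in Appendix C.

**Lemma 2.** *There is an absolute constant $k_0>2052$ with the following property. Fix $k\ge k_0$ and $J\ge1$, and let $\mathbf H$ be uniform on $\mathcal H_{n,k}$. Implied constants may depend on $k$ and $J$.*

*(a) $\mathbf H$ is good with probability $1-O(1/n)$.*

*(b) Every $b$-spread tuple satisfies*
$$\Pr\{\mathbf H\text{ is good and }v_1,\dots,v_J\in\ker\mathbf H_b\}\le n^{O(1)}2^{-Jn(R_b-\gamma)}.\tag{5.1}$$
*For $J=1$, this bound holds for every $v_1\notin\{0^n,1^n\}$.*

*(c) If $\mathbf H$ is good, every subset of $\ker\mathbf H_b$ with more than $2^{2^J}$ elements contains a $b$-spread $J$-tuple.*

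Next let $\mathcal S_n(\Gamma,K)$ be the set of $v\in\mathcal X^n$ for which there are $(x,y)\in\mathcal A^{2n}$ and $K$ distinct offsets $i\in\{0,\dots,n\}$ with
$$\hat{\mathrm H}_M\big(x[i,n]+v\,\big|\,y[i,n]\big)\le\Gamma.\tag{5.2}$$
For $K=1$ and $\Gamma\ge0$, this set is all of $\mathcal X^n$. For a large constant $K$, it is hardly larger than a single decoding list, although $(x,y)$ is unrestricted. The proof is in Appendix D.

**Lemma 3.** *For every $M$ and $\delta>0$ there is $K=K(M,\delta,\mathcal Y)$ such that, for all large multiples $n$ of $M$ and all $\Gamma$,*
$$|\mathcal S_n(\Gamma,K)|\le2^{n(\Gamma+\delta)}.$$

### B. Performance for Stationary Sources

These lemmas give the following theorem, proved in Appendix E.

**Theorem 3.** *Fix $k\ge k_0$ and a power of two $M$. Let $\mathcal N$ consist of the powers of two $n\ge\max\{k,M\}$. For each $n\in\mathcal N$, draw a matrix uniformly and independently from $\mathcal H_{n,k}$. With probability one, the resulting deterministic schemes satisfy*
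$$\sup_{(X,Y)\text{ stationary}}\ \sum_n nP_e\big(\mathcal J_n(k,M)\big)<\infty.\tag{5.3}$$

By (3.1), Theorem 1 also applies to these schemes. So for almost every choice of matrices, an error profile $e_n$ is eventually met or exceeded on some stationary, ergodic source exactly when $\sum_nne_n<\infty$.

**Corollary 2.** *Let $\mathcal N$ be any infinite set of block lengths, and let $a_n>0$. There is a deterministic universal family with $P_e(\mathcal I_n)=O(a_n)$ on every stationary, ergodic source if and only if $na_n\to\infty$. The implied constant may depend on the source.*

*If $na_n\to\infty$ and $\mathcal N$ consists of powers of two, one may take $\mathcal I_n=\mathcal J_n(k_n,M_n)$ for large $n$, with $k_n\to\infty$ arbitrarily slowly.*

*Proof:* Suppose that $na_n\not\to\infty$ and that $\{\mathcal I_n\}$ is universal. Choose $n_1<n_2<\cdots$ such that $n_ja_{n_j}$ is bounded and $m_{n_j}/n_j\le2^{-j}$. Apply Theorem 1 with $e_{n_j}=j/n_j$ and $e_n=0$ otherwise. On the resulting source, $P_e(\mathcal I_{n_j})/a_{n_j}\to\infty$.

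If $na_n\to\infty$, apply Corollary 1(a) with $\Delta_n=\lceil\max\{\sqrt n,1/a_n\}\rceil=o(n)$ and a universal reference code, such as that of [19].

For the last assertion, let $M(k)$ be the largest power of two not exceeding $k$. For each $k\ge k_0$, fix matrices for which the supremum in (5.3), with $M=M(k)$, is a finite number $c_k$. Let $k_n\to\infty$ so slowly that $k_n\le\log n$ and $c_{k_n}\le na_n$ for large $n$, and put $M_n=M(k_n)$. Then $P_e\le a_n$ for these $n$. Taking the true conditional law for $Q$ in (2.1) gives
$$\mathbb E\hat{\mathrm H}_M(X^n|Y^n)\le\frac1M\mathrm H(X^M|Y^M).$$
The right side tends to $\mathrm H(X|Y)$ as $M\to\infty$, so (3.1) gives universality. ∎

### C. Arbitrary Reference Codes

The randomized scheme of [1] accepts any reference code, and so does Algorithm 1. A fixed matrix cannot.

Call a deterministic scheme a *fixed-matrix scheme* if there are linear forms $f_1,f_2,\dots$ such that the $j$th bit sent by the encoder is always $f_j(x)$. Let $\sigma$ denote the cyclic shift on $\mathcal X^n$. Say that $\mathcal C_n$ *recognizes filters* if
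$$\ell_n(x|y)\le d+\lceil\log n\rceil+1$$
whenever $y$ is binary, $1\le d\le n$, and $x=\sum_{j=0}^{d-1}c_j\sigma^jy$ for some bits $c_j$.

Any reference code can be given this property at the cost of one flag bit, by allowing it to send $d$ and the $c_j$. A universal code remains universal under this change. The next theorem is proved in Appendix F.

**Theorem 4.** *Suppose that the codes $\mathcal C_n$ recognize filters. Let $\mathcal I_n$ be fixed-matrix schemes whose encoders send at most $\ell_n(x|y)+o(n)$ bits, uniformly over all pairs. Then*
$$\sup_{(X,Y)\text{ stationary, ergodic}}P_e(\mathcal I_n)\ge\frac12-o(1).$$
*Moreover, for every summable sequence $e_n\ge0$, one stationary, ergodic source has $P_e(\mathcal I_n)\ge e_n$ for all large $n$.*

For the same reference codes, Corollary 1 gives nonlinear deterministic schemes with redundancy $O(\sqrt n)$ and worst-case error $O(n^{-1/2})$ over stationary sources. Linearity, which costs nothing with common randomness [3], therefore has a cost without it.

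## VI. Conclusion

For a binary source with finite side information, fixing the code changes the reliability of universal IED. No deterministic universal family has error probability $O(1/n)$ on all stationary, ergodic sources. Every bound $a_n$ with $na_n\to\infty$ is attainable, and at block lengths that are powers of two it is attained by accumulating the syndromes of one sparse matrix.

Three limitations remain. The decoders search exhaustively. The constant obtained in (5.3) is very large, and the redundancy $O(1/k)$ is not claimed to be optimal. Finally, we do not know whether a fixed matrix can stay within $O(\sqrt n)$ bits of the empirical entropy while attaining the error bound of Corollary 1.

## Appendix A: Proof of Theorem 1

For a distribution $\mu$ on $\mathcal A^N$ and $n\le N$, define
$$E_n(\mu)=\frac1N\sum_{i=0}^{N-n}\mu\{w:\mathcal I_n\text{ errs on }w[i,n]\}.$$
We first construct finite segments on which $E_n$ is large for many $n$ at once. We then join such segments into a source.

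**Lemma 4.** *Let $q_n\in[0,1]$, and suppose that $\kappa=\sum_nq_nm_n<\infty$. For every $N$ there is a distribution $\mu_N$ on pairs of binary words of length $N$, with both marginals uniform, such that*
$$E_n(\mu_N)\ge\frac{q_n}4\left(1-2\kappa-\frac{m_n+1}n\right)\tag{A.1}$$
*for all $n\in\mathcal N$ with $n\le N/2$.*

*Proof:* Let $U$ be uniform on $\{0,1\}^N$. For $n\in\mathcal N$ and $0\le i\le N-n$, let $T_{i,n}$ be the transcript of $\mathcal I_n$ on $(U[i,n],U[i,n])$. Final transcripts form a prefix set, so $\mathrm H(T_{i,n})\le m_n$.

Mark each pair $(i,n)$ with probability $q_n$, independently of the other marks and of $U$. Let $W$ consist of the set of marks and the transcripts of the marked pairs. Conditioning on the marks gives
$$\mathrm I(U;W)\le\sum_{i,n}q_n\mathrm H(T_{i,n})\le N\kappa.$$

Let $U'$ be a conditionally independent copy of $U$ given $W$. Then $U'$ is uniform and has the same marked transcripts as $U$. Let $\mu_N$ be the equal mixture of the laws of $(U',U)$ and $(U,U)$.

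Fix $n\le N/2$ for which the right side of (A.1) is positive. Put $I_i=\mathrm I(U[i,n];W)$. Windows whose offsets are congruent modulo $n$ are independent, so their $I_i$ sum to at most $\mathrm I(U;W)$. Hence
$$\sum_iI_i\le nN\kappa.\tag{A.2}$$

Let $F_i$ be the event that $(i,n)$ is marked. Let $W^+$ be $W$ with this mark and its transcript added. The law of $(U,W)$ given $F_i$ is the law of $(U,W^+)$, and $W^+$ is a function of $(W,T_{i,n})$. Also, $F_i$ is determined by $W$, so $U-W-U'$ remains a Markov chain given $F_i$. Therefore
$$\mathrm H\big(U[i,n]\,\big|\,U'[i,n],F_i\big)\ge\mathrm H\big(U[i,n]\,\big|\,W^+\big)\ge n-I_i-m_n.$$
Fano's inequality gives
$$\Pr\{F_i,\ U[i,n]\ne U'[i,n]\}\ge q_n\left(1-\frac{I_i+m_n+1}n\right).\tag{A.3}$$

On this event, write $u=U[i,n]$ and $u'=U'[i,n]$. The inputs $(u,u)$ and $(u',u')$ have the same transcript. By the rectangle property, $(u',u)$ has that transcript too. The decoder thus gives the same output on $(u',u)$ and $(u,u)$, and it errs on at least one of them.

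Summing (A.3) over the $N-n+1\ge N/2$ offsets and using (A.2), we obtain
$$E_n(\mu_N)\ge\frac{q_n}{2N}\left[\frac N2\left(1-\frac{m_n+1}n\right)-N\kappa\right],$$
which is (A.1). ∎

**Lemma 5.** *Let $\beta$ be a distribution on the positive integers. For each $N$ in its support, let $\mu_N$ be a distribution on $\mathcal A^N$. There is a stationary, ergodic source such that, for all $n$,*
$$P_e(\mathcal I_n)\ge\sum_{N\ge n}\beta(N)E_n(\mu_N).$$
*The source is a concatenation of segments. Given their boundaries, the segments are independent, and a segment of length $N$ has law $\mu_N$. The segment containing time 1 has length $N$ with probability $\beta(N)$.*

*Proof:* Draw independent lengths with probabilities proportional to $\beta(N)/N$, and fill each segment according to $\mu_N$. The current segment $w$ and the position within it form a countable Markov chain. It has a stationary distribution that assigns probability $\beta(N)\mu_N(w)/N$ to each position in $w\in\mathcal A^N$. The chain is irreducible on the support of this distribution.

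The stationary chain is therefore ergodic, and so is the process of its current letters. The bound follows by counting only those errors for which times $1,\dots,n$ lie in one segment. ∎

*Proof of Theorem 1:* For (a), choose $0<c<1/2$ such that $(m_n+1)/n\le1-2c$ for large $n$. Since $\sum m_ne_n$ converges, there is a positive nondecreasing sequence $g_n\to\infty$, defined for all positive integers, with $\sum g_nm_ne_n<\infty$.

Take $n_0$ so large that the bound on $m_n$ holds for $n\ge n_0$ and
$$\sum_{n\ge n_0}g_nm_ne_n\le\frac c2,\qquad\frac4{cg_{n_0}}\le\eta.$$
Put $q_n=g_ne_n$ for $n\ge n_0$, and $q_n=0$ otherwise. Since $m_n\ge1$, we have $q_n\le1$. Lemma 4 gives $E_n(\mu_N)\ge cg_ne_n/4$ whenever $n\ge n_0$ and $N\ge2n$.

For every integer $j\ge n_0$, set
$$\beta(2j)=\frac4c\left(\frac1{g_j}-\frac1{g_{j+1}}\right).$$
Put the remaining mass, which is at least $1-\eta$, on $N=1$. Take $\mu_1$ to be the law of two equal fair bits. For $n\ge n_0$, Lemma 5 gives
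$$P_e(\mathcal I_n)\ge\frac4{cg_n}\cdot\frac{cg_ne_n}4=e_n.$$
Given the boundaries, each of $X$ and $Y$ consists of independent fair bits, so the same holds unconditionally. The two processes agree on segments of length one, so $\Pr\{X_1\ne Y_1\}\le\eta$.

For (b), take $q_n=1/(8m_n)$ at the given $n$ and zero elsewhere, and let $\beta(2n)=1$. Then $\kappa=1/8$, and the two lemmas give $P_e(\mathcal I_n)\ge q_n/16$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1:* Put $F_1=0$. For $w\in\mathcal A^N$ with halves $w'$ and $w''$, define
$$F_N(w)=F_{N/2}(w')+F_{N/2}(w'')+\Psi_N(w).$$
Let
$$Z_N=\sum_{w\in\mathcal A^N}2^{F_N(w)},\qquad\theta_N=\frac1N\log Z_N.$$
These quantities are finite almost surely. We have $\theta_1=\alpha$, and $\theta_N$ is nondecreasing because $Z_N\ge Z_{N/2}^2$.

By independence,
$$\mathbb E[Z_N\mid\Psi_2,\dots,\Psi_{N/2}]\le2^cZ_{N/2}^2.$$
Jensen's inequality then gives $\mathbb E\theta_N\le\mathbb E\theta_{N/2}+c/N$. Hence $\Theta=\lim\theta_N$ satisfies $\mathbb E\Theta\le\alpha+c$.

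Every word satisfies $F_N(w)\le\log Z_N\le N\Theta$. For any stationary source, it follows that
$$\sum_{N'\le N}\frac1{N'}\mathbb E_{X,Y}\Psi_{N'}(X^{N'},Y^{N'})=\frac1N\mathbb E_{X,Y}F_N(X^N,Y^N)\le\Theta.$$
Let $N\to\infty$. ∎

*Proof of Theorem 2:* We choose the lists first and the tables afterwards.

*The lists.* Put $p_n=n^{-3}2^{-\lambda_n}$ and $s_n=\lceil\log(3\alpha n/p_n)\rceil$. This value of $s_n$ gives the stated bound on Steps 1–3. As in [11], draw $2^{s_n}$ schemes independently from $\mathcal R_n$.

For a fixed pair, the Chernoff bound shows that more than a fraction $2p_n$ of them err with probability at most $\exp(-p_n2^{s_n}/3)\le e^{-\alpha n}$. There are $2^{\alpha n}$ pairs. We may therefore fix a list in which at most a fraction $2p_n$ err on each pair.

Now choose all table entries independently and uniformly.

*Levels.* The *level* of a word $u$ is the power of two $D\ge1$ with $D/2<\mathrm{per}(u)\le D$. The level of a pair is the level of the leader's input. A pair of length $n$ and level $D$ has $D<2n$.

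Let $u$ have length $n$ and least period $d\le D$, and put $t=\min\{n,2D\}$. We claim that $u[0,t]$ also has least period $d$. This is trivial if $t=n$. Otherwise, let $d'\le d$ be its least period. The Fine–Wilf theorem [15] states that a word of length at least $d+d'$ with periods $d$ and $d'$ also has period $\gcd(d,d')$. Thus $d'$ divides $d$. Then $u$ itself has period $d'$, so $d'=d$.

Consequently, a pair of length $n$ and level $D$ is determined by $n$ and its first $\min\{n,2D\}$ letters.

*The functions $\Psi$.* Fix $D$ and $w\in\mathcal A^{4D}$. For $0\le i\le\lfloor D/2\rfloor$ and $n\in\mathcal N$, let $w^{i,n}$ be the unique pair of length $n$ and level $D$ that begins with $w[i,\min\{n,2D\}]$, if such a pair exists. Set $\Psi_2=0$ and
$$\Psi_{4D}(w)=\sum_n\sum_{i=0}^{\lfloor D/2\rfloor}\lambda_n\,\mathbf 1\{w^{i,n}\text{ exists and }\mathcal I_n\text{ errs on it}\}.$$
This function depends only on table entries at words of level $D$. The functions for different $D$ are therefore independent.

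For fixed $w$, different pairs $(i,n)$ consult different entries. To see this, suppose that $w^{i,n}$ and $w^{i',n}$, with $i<i'$, have the same leader and the same leading word. The prefix of that word of length $\min\{n,2D\}$ then occurs at both offsets in one component of $w$. So it has period $i'-i\le D/2$. This contradicts the claim above.

The indicators are thus independent, and each has mean at most $2p_n$. For each contributing $n$, there are at most $D<2n$ offsets. Hence
$$\mathbb E\,2^{\Psi_{4D}(w)}\le\prod_{n\ge1}(1+2n^{-3})^{2n}\le\exp\Big(4\sum_{n\ge1}n^{-2}\Big)<2^{10}.$$
By Lemma 1, we can fix tables for which $\Theta\le\alpha+10$.

*The error bound.* Let $w$ be the first $4D$ letters of a stationary source. If the source window of length $n$ at offset $i\le\lfloor D/2\rfloor$ has level $D$, then it equals $w^{i,n}$. There are at least $D/2$ offsets, so
$$\frac1{4D}\mathbb E_{X,Y}\Psi_{4D}\ge\frac18\sum_n\lambda_n\Pr\{(X^n,Y^n)\text{ has level }D\text{ and }\mathcal I_n\text{ errs}\}.$$
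Summing over $D$ proves (4.1). ∎

## Appendix C: Proof of Lemma 2

We use the configuration model. Give each row and each column $k$ sockets, and match the $kn$ row sockets to the $kn$ column sockets uniformly at random. Matrix entries and the counts $N_c(S)$ are taken with multiplicity, and syndromes are taken modulo two.

Conditioned on having no repeated edge, the matrix is uniform on $\mathcal H_{n,k}$. The probability of that event tends to $e^{-(k-1)^2/2}>0$ (see [16], or the enumeration formula quoted as [1, Theorem 5]). It therefore suffices to prove the probability bounds in the configuration model.

Fix $b$, and write
$$R=R_b,\qquad m=Rn,\qquad\rho=\log(2/R),\qquad\epsilon=\frac R{32\rho}.$$
Then $1\le\rho\le\log(2k)$ and $R\rho\le2$. Also,
$$\mathrm h(\epsilon)\le\epsilon\log\frac e\epsilon\le\frac{R(6+2\rho)}{32\rho}\le\frac R4.\tag{C.1}$$
The number $d_c$ of sockets in a cell satisfies $k/(2R)\le d_c\le2k/R\le2k^2$.

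*Property G1.* Suppose that $v$ or its complement has weight $r=\omega n$, where $0<\omega\le\epsilon$. The $r$ corresponding columns are matched to a uniformly random set of $kr$ row sockets. The equation $\mathbf H_bv=0$ prescribes the parity of this set in each cell. The generating function for such sets gives, for every $0<\tau\le1$,
$$\Pr\{\mathbf H_bv=0\}\le\binom{kn}{kr}^{-1}\tau^{-kr}\prod_c\frac{(1+\tau)^{d_c}+(1-\tau)^{d_c}}2.\tag{C.2}$$
An odd prescribed parity would replace the middle plus sign by a minus sign, which only decreases the factor.

First let $\omega\le k^{-8}$, and take $\tau=\sqrt\omega/k$. Each factor is at most $\cosh(\tau d_c)\le e^{\tau^2d_c^2/2}$, so the product is at most $e^{kr}$. Since $\binom{kn}{kr}\ge\omega^{-kr}$, the probability is at most
$$(ek\sqrt\omega)^{kr}\le\omega^{kr/4}.$$
There are at most $2(e/\omega)^r$ such vectors. For $k\ge16$, their expected number in the kernel is at most $2\omega^{2r}\le2(r/n)2^{-r}$. These terms sum to at most $4/n$.

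Next let $k^{-8}<\omega\le\epsilon$, and take $\tau=\omega/(1-\omega)$. Since $\binom{kn}{kr}\ge2^{kn\mathrm h(\omega)}/(kn+1)$, the right side of (C.2) is at most
$$(kn+1)\prod_c\frac{1+(1-2\omega)^{d_c}}2\le(kn+1)2^{-mg(\omega k/R)},$$
where $g(s)=1-\log(1+e^{-s})$. The function $g$ is increasing and concave, with $g(0)=0$ and $g(1)>1/2$. Thus
$$Rg(\omega k/R)\ge\tfrac12\min\{\omega k,R\}.$$
For large $k$, we have $\mathrm h(\omega)\le\omega\log(ek^8)\le\omega k/4$. Together with (C.1), this gives $\mathrm h(\omega)\le\frac14\min\{\omega k,R\}$. The expected number of kernel vectors in this range is therefore exponentially small in $n$.

*Property G2.* It is enough to consider $|S|=\lfloor\epsilon n\rfloor$, which is at least $\epsilon n/2$ for large $n$. Call a cell *light* if $N_c(S)\le\ln k$. Each light cell contributes at most 1 to the sum in G2, and the other cells together contribute at most $2n/k$. It suffices to show that there are fewer than $u=\lceil2046n/k\rceil$ light cells.

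Fix $S$ and a set of $u$ cells. The sum of their counts $N_c(S)$ is hypergeometric, with mean
$$\mu\ge\frac\epsilon2\cdot\frac{uk}{2R}=\frac{uk}{128\rho}.$$
For large $k$, we have $u\ln k\le\mu/2$. A hypergeometric variable is at most half its mean with probability at most $e^{-\mu/8}$ [18, Theorem 2.10]. So all $u$ cells are light with probability at most $e^{-A}$, where $A=uk/(1024\rho)$.

For large $k$, the number of choices of cells is at most $(ek)^u\le e^{A/3}$. By (C.1) and $R\rho\le2$, the number of choices of $S$ is at most $e^{Rn/4}\le e^{A/3}$. Thus G2 fails with probability at most $e^{-A/3}$, which is exponentially small.

All requirements on $k$ are uniform in $b$. A union bound over $b$ proves (a).

*Part (b).* For $f\in[0,1]^n$, define
$$\Phi(f)=\sum_c\log\Big(1+\exp\Big(-\sum_tN_c(\{t\})f_t\Big)\Big).$$
This function is convex. The vertices of the polytope $\{f\in[0,1]^n:\sum_tf_t\ge\lfloor\epsilon n\rfloor\}$ are indicators of sets of size at least $\lfloor\epsilon n\rfloor$. Hence G2 implies $\Phi\le\gamma n$ on the whole polytope.

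Fix $j$, and label column $t$ by $(v_1(t),\dots,v_{j-1}(t))$. Let $\pi_t$ be the fraction of ones of $v_j$ among the columns with the same label as $t$. Put $f^j_t=2\min\{\pi_t,1-\pi_t\}$. Then $\frac12\sum_tf^j_t$ is the distance from $v_j$ to the nearest function of the labels. Since the tuple is spread, $\sum_tf^j_t>\epsilon n$.

Give each row socket the label of the column matched to it, and condition on these labels. They determine $\Phi(f^1),\dots,\Phi(f^j)$ and $\mathbf H_bv_1,\dots,\mathbf H_bv_{j-1}$. Within each label class, the matching remains uniform.

The bits of $v_j$ at the row sockets are therefore distributed as independent Bernoulli variables, with the parameters $\pi$ of their classes, conditioned on each class having exactly its mean number of ones. That conditioning event has probability at least $(kn+1)^{-2^{j-1}}$.

Under the independent law, a cell has even parity with probability $\frac12\big(1+\prod(1-2\pi)\big)$, where the product runs over its sockets. Also $|1-2\pi_t|=1-f^j_t\le e^{-f^j_t}$. Consequently,
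$$\Pr\{\Phi(f^j)\le\gamma n,\ \mathbf H_bv_j=0\mid\text{labels}\}\le(kn+1)^{2^{j-1}}2^{-m+\gamma n}.$$
The event in (5.1) implies all $J$ of these events. Successive conditioning proves (5.1).

A nonconstant vector that is not spread as a 1-tuple is excluded from the kernel by G1. This proves the additional assertion for $J=1$.

*Part (c).* By G1, distinct kernel vectors are at distance more than $\epsilon n$. A ball of radius $\epsilon n/2$ thus contains at most one of them. Once $v_1,\dots,v_{j-1}$ are chosen, there are at most $2^{2^{j-1}}$ coordinatewise functions of them, and each excludes at most one candidate for $v_j$. The tuple can therefore be chosen greedily. ∎

## Appendix D: Proof of Lemma 3

The idea is that all shifts of $v$ in (5.2) are predicted well by the same sequence of distributions. One shift can then be predicted from the others, without knowledge of $(x,y)$.

Put $\eta=\delta/4$ and $\nu=n/M$. Choose a finite set $\mathcal Q$ of conditional distributions such that every $Q$ in (2.1) satisfies $Q\le2^\eta Q'$ pointwise for some $Q'\in\mathcal Q$. Such a set is obtained by rounding probabilities up to a fine grid and renormalizing. Choose an integer $G\ge1$ with $2^M\log(G+1)\le\eta G$, and set
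$$K=GM(\lfloor1/\eta\rfloor+1)|\mathcal Q|.$$

Let $v\in\mathcal S_n(\Gamma,K)$, with $(x,y)$ as in (5.2). Classify the $K$ offsets $i$ by their residue modulo $M$, by $\lfloor i/(\eta n)\rfloor$, and by a member of $\mathcal Q$ that approximates the minimizer in (2.1). Some class contains $G$ offsets. Write them as $i_0+Ma_j$, where
$$\eta\nu\ge a_1>a_2>\dots>a_G=0,$$
and let $Q'$ be their common distribution.

Cut $v$ into blocks $\mathbf v_1,\dots,\mathbf v_\nu$ of length $M$. Cut $(x,y)$ into blocks $(\mathbf x_s,\mathbf y_s)$, starting after position $i_0$. For each $s$, define a distribution on $\mathcal X^M$ by $q_s(\mathbf u)=Q'(\mathbf x_s+\mathbf u|\mathbf y_s)$. Then, for each $j$,
$$\sum_{t=1}^\nu-\log q_{t+a_j}(\mathbf v_t)\le n(\Gamma+\eta).$$
Summing over $j$ and dropping nonnegative terms gives
$$\sum_{s=a_1+1}^\nu\ \sum_{j=1}^G-\log q_s(\mathbf v_{s-a_j})\le Gn(\Gamma+\eta).\tag{D.1}$$

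Consider Laplace's estimator
$$\Lambda(\mathbf u|\mathbf u_1,\dots,\mathbf u_{j-1})=\frac{1+|\{l<j:\mathbf u_l=\mathbf u\}|}{j-1+2^M}.$$
On sequences of length $G$, it gives equal total probability to all type classes and is uniform within each. There are at most $(G+1)^{2^M}$ types. Hence, for every distribution $q$,
$$\prod_{j=1}^G\Lambda(\mathbf u_j|\mathbf u_1,\dots,\mathbf u_{j-1})\ge(G+1)^{-2^M}\prod_{j=1}^Gq(\mathbf u_j).$$
Apply this inequality for each $s$ in (D.1), and exchange the sums. By the choice of $G$, some $j$ satisfies
$$\sum_{s=a_1+1}^\nu-\log\Lambda(\mathbf v_{s-a_j}|\mathbf v_{s-a_1},\dots,\mathbf v_{s-a_{j-1}})\le n(\Gamma+2\eta).\tag{D.2}$$

In each term of (D.2), the conditioning blocks precede the predicted block. We can therefore define a distribution $P$ on $\mathcal X^n$ by generating blocks from left to right. The blocks predicted in (D.2) are drawn from $\Lambda$, and the other $a_1$ blocks are drawn uniformly. Since $Ma_1\le\eta n$, we have
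$$P(v)\ge2^{-n(\Gamma+3\eta)}.$$

The distribution $P$ depends only on $(a_1,\dots,a_G,j)$. For large $n$, there are at most $G(n+1)^G\le2^{\eta n}$ such distributions. Each gives this much mass to at most $2^{n(\Gamma+3\eta)}$ vectors, which proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Implied constants in this appendix depend only on $k$, $M$ and $\mathcal Y$. Call $v\notin\{0^n,1^n\}$ a *$b$-candidate* for $(x,y)\in\mathcal A^n$ if $\hat{\mathrm H}_M(x+v|y)\le\Gamma_b$. This notion does not depend on the matrix. By (2.2), each pair has at most $n^{O(1)}2^{n\Gamma_b}$ $b$-candidates.

If Algorithm 2 outputs $z\ne x$ in round $b$, then $v=x+z$ is a $b$-candidate in $\ker\mathbf H_b$. The vector $1^n$ is excluded because $z_1=x_1$. Step 3 never errs. Lemma 2(b) with $J=1$ thus gives, for every pair,
$$\Pr\{\mathbf H\text{ is good and }\mathcal J_n\text{ errs on }(x,y)\}\le n^{O(1)}2^{-2n/k}.\tag{E.1}$$

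Take $K$ from Lemma 3 with $\delta=1/k$, and put $J=\lceil2\alpha k\rceil$. Consider three exceptional events for the matrix of length $n$.

1. The matrix is not good. This has probability $O(1/n)$.

2. The matrix is good, and for some $b$ the set $\mathcal S_n(\Gamma_b,K)$ contains a nonconstant vector of $\ker\mathbf H_b$. By Lemmas 2 and 3, this has probability at most $n^{O(1)}2^{-n/k}$.

3. The matrix is good, and for some $b$ and $w\in\mathcal A^{2n}$, the kernel of $\mathbf H_b$ contains a $b$-spread $J$-tuple, each member of which is a $b$-candidate for some window of $w$. By (5.1), this has probability at most
$$2^{2\alpha n}\sum_b\big(n^{O(1)}2^{n\Gamma_b}\big)^J\,n^{O(1)}2^{-Jn(R_b-\gamma)}\le n^{O(1)}2^{-2\alpha n}.$$

These probabilities are summable over powers of two. By the Borel–Cantelli lemma, almost surely there is $n_1$ such that none of the events occurs for $n\ge n_1$.

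Fix such an $n$, a word $w\in\mathcal A^{2n}$ and a round $b$. Since the third event fails, Lemma 2(c) shows that at most $2^{2^J}$ vectors of $\ker\mathbf H_b$ are $b$-candidates for windows of $w$. Since the second event fails, each of them is a $b$-candidate at fewer than $K$ offsets. Hence $\mathcal J_n$ errs on at most
$$K^*=BK2^{2^J}$$
of the $n+1$ windows of $w$.

Let $\mathcal E_n\subseteq\mathcal A^{2n}$ be the set of words with at least one window on which $\mathcal J_n$ errs. For every stationary source and $n\ge n_1$, we have shown that
$$(n+1)P_e(\mathcal J_n)\le K^*\Pr\{(X^{2n},Y^{2n})\in\mathcal E_n\}.\tag{E.2}$$

It remains to sum the right side. For $n\in\mathcal N$, define
$$\Psi_{2n}(w)=\frac nk\,\mathbf 1\{\text{the matrix of length }n\text{ is good and }w\in\mathcal E_n\},$$
and let the remaining $\Psi_N$ be zero. These functions are independent. By (E.1),
$$\mathbb E\,2^{\Psi_{2n}(w)}\le1+n^{O(1)}2^{-n/k},$$
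which is bounded uniformly in $n$ and $w$. Lemma 1 gives an almost surely finite $\Theta$ such that every stationary source satisfies
$$\sum_{n\ge n_1}\Pr\{(X^{2n},Y^{2n})\in\mathcal E_n\}\le2k\Theta.$$
Together with (E.2), this yields
$$\sum_nnP_e(\mathcal J_n)\le2n_1+2kK^*\Theta.$$
The right side does not depend on the source. ∎

## Appendix F: Proof of Theorem 4

Let the encoder send at most $\ell_n(x|y)+\Delta_n$ bits, where $\Delta_n=o(n)$ is a nonnegative integer. For large $n$, put
$$d=n-\Delta_n-\lceil\log n\rceil-2\ge1.$$
Choose $v\ne0^n$ on which the first $n-1$ linear forms of the scheme vanish. For $c\in\{0,1\}^d$, let $x_c=\sum_{j=0}^{d-1}c_j\sigma^jv$.

For $0\le i<n$, consider the pair $(\sigma^{-i}x_c,\sigma^{-i}v)$. Its first component is obtained from its second by the filter $c$. The encoder therefore sends at most $n-1$ bits on this pair.

If $i<d$, flipping $c_i$ adds $v$ to the first component and leaves the second unchanged. It therefore changes neither the transcript nor the output. So for each $i<d$, the scheme errs for at least half of all $c$. By averaging, there is a $c$ for which it errs at $d/2$ or more of the $n$ values of $i$.

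Repeat $(x_c,v)$ periodically, with a uniformly random phase. This source is stationary and ergodic, and it has
$$P_e(\mathcal I_n)\ge\frac d{2n}=\frac12-o(1).$$

For the second assertion, let $\mu_{2n}$ be the point mass at two periods of $(x_c,v)$. This word contains all $n$ cyclic shifts as windows, so $E_n(\mu_{2n})\ge d/(4n)\ge1/5$ for large $n$.

Choose $n_0$ so that this holds for $n\ge n_0$ and $5\sum_{n\ge n_0}e_n\le1$. Set $\beta(2n)=5e_n$ for $n\in\mathcal N$ with $n\ge n_0$, and put the remaining mass on length one, with any $\mu_1$. Lemma 5 gives a stationary, ergodic source with $P_e(\mathcal I_n)\ge e_n$ for all $n\ge n_0$. ∎
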